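\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb, amsthm, amsmath}
\usepackage[margin=0.9in]{geometry}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defin}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\qede}{\hfill $\diamond$}
\newcommand{\kl}{\mathcal K\mathcal L}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\DD}{\mathcal D}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\ri}{ri}

\begin{document}

\title[Douglas-Rachford iteration with coupled magnitude constraints]{Lyapunov functions for the Douglas-Rachford iteration with coupled magnitude constraints}
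\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{90C26, 47J25, 39A30, 65K10}
\keywords{Douglas-Rachford iteration, Lyapunov function, global convergence, squared variables, robust $\kl$-stability}

\begin{abstract}
Let $A\subseteq\R^d$ be a set, in general non-convex, defined by a closed convex condition on one block of coordinates and on the squared norms of the other blocks. Let $B$ restrict the first block to a closed convex set, and either fix or leave free each of the others. It is shown that if $A\cap B\neq\emptyset$, then the projections onto $B$ computed by the Douglas-Rachford iteration converge to a point of $A\cap B$, from every starting point whose free blocks are non-zero. If $0\in\inte(A-B)$, the iterates themselves converge. This extends Benoist's theorem on a sphere and a line to arbitrarily many coupled constraints. The same explicit Lyapunov function shows that Douglas-Rachford splitting, with any step size, solves the squared-variable form of every convex program that has a Karush-Kuhn-Tucker point. For $m$ circles whose heights are coupled by a convex set, global convergence off the vertical axes is proved when that set contains the origin, or lies in the non-negative orthant and passes near the origin. It can fail on an open set for affine couplings passing arbitrarily near the origin in the maximum norm.
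\end{abstract}

\maketitle

\section{Introduction}

For a non-empty closed set $A\subseteq\R^d$, let $P_Ax$ be the set of points of $A$ nearest to $x$ in the Euclidean norm, and let $R_A=2P_A-\Id$. The Douglas-Rachford operator of two such sets is $T_{A,B}=\frac12(\Id+R_BR_A)$. In this paper $B$ is always convex, and a \emph{Douglas-Rachford iteration} is any sequence satisfying
\begin{align}\label{dr}
u_n\in P_Ax_n,\qquad c_n=P_B(2u_n-x_n),\qquad x_{n+1}=x_n+c_n-u_n.
\end{align}
The points $u_n\in A$ and $c_n\in B$ are the approximate solutions which the method produces.

When $A$ is convex as well and $A\cap B\ne\emptyset$, they converge to a point of $A\cap B$; see \cite{LM79,BCL02}. The basic fact behind this is that the distance from $x_n$ to \emph{every} solution is non-increasing. For non-convex $A$ this fact is lost. The general results which remain are local \cite{HL13,Pha16}, or concern a damped iteration and its stationary points \cite{LP16}.

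As a model for problems in which only magnitudes are measured, Borwein and Sims \cite{BS11} proposed the unit sphere $S$ and the line $L_\lambda=\{t\mathbf e_1+\lambda\mathbf e_2~|~t\in\R\}$. After partial results in \cite{BS11,AB13}, Benoist settled this model by finding a Lyapunov function, and Giladi used that function to obtain robustness.

\begin{thm}[\cite{Ben15,Gil16}]\label{thm ben}
Let $\lambda\in[0,1)$. On the half-space $\langle x,\mathbf e_1\rangle>0$, the Douglas-Rachford iteration for $S$ and $L_\lambda$ converges to $\sqrt{1-\lambda^2}\,\mathbf e_1+\lambda\mathbf e_2$, and it is robustly $\kl$-stable with respect to a Lyapunov function.
\end{thm}

Dao and Tam \cite{DT19} extended Benoist's method to a hyperplane and the graph of a real-valued function, under a convexity assumption on an associated potential. Other global results treat a line and a union of two lines \cite{GR19}, or a half-space and a non-convex set \cite{ABT16}. In each of these results, one of the two sets is given by a single equation or inequality. The problems which motivated the model have many magnitude constraints, coupled to each other. It is natural to ask whether Theorem~\ref{thm ben} is an instance of a theorem about such systems. Some restriction is to be expected, since attracting cycles are observed already for an ellipse and an oblique line \cite{BLSSS18}.

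Theorem~\ref{thm main} below is such a theorem. The set $A$ may be given by any convex condition on squared magnitudes and on some further variables. The set $B$ fixes some of the vectors whose magnitudes are taken, leaves the others free, and imposes any convex condition on the further variables. The basic fact of the convex theory then returns: the iteration approaches every solution monotonically, once the squared distance between the free vectors is replaced by the relative entropy of their squared magnitudes. Both the finite-dimensional convex theorem and the convergence in Theorem~\ref{thm ben} are special cases. There is no restriction on the dimension, the number of constraints, or the strength of the coupling. In Theorem~\ref{thm opt} the result is carried over to minimisation. Theorems~\ref{thm circles} and~\ref{thm fail} examine the first case outside this class, that of circles with coupled heights, where both global convergence and stable non-convergence occur.

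Some ingredients have precedents. A logarithmic barrier appears in Benoist's function. The estimate used for the free blocks in Proposition~\ref{prop fejer} is the one behind entropy-like proximal point methods \cite{IST94,Teb97}, here for the Hellinger distance. The connection between squared variables and entropy is also known for gradient flows \cite{AW20}. The comparison of two cluster points in Proposition~\ref{prop conv} is in the spirit of \cite{BM17}.

Section~\ref{sec prelim} contains the definitions and the statements. The general results are proved in Section~\ref{sec proofs}, and those on circles in Section~\ref{sec circles}.

\section{Preliminaries and statement of the main results}\label{sec prelim}

\subsection{Square-convex sets and stability}

Fix an orthogonal decomposition
\[
\R^d=X_0\times X_1\times\dots\times X_m,
\]
where $m\ge0$ and only $X_0$ is allowed to be trivial. The blocks of a vector are denoted by superscripts, $x=(x^0,x^1,\dots,x^m)$. With $\R_+=[0,\infty)$, define $Q:\R^d\to X_0\times\R_+^m$ by
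\[
Qx=\big(x^0,\|x^1\|^2,\dots,\|x^m\|^2\big).
\]

\begin{defin}
A set $A\subseteq\R^d$ is \emph{square-convex} if $A=Q^{-1}(K)$ for a non-empty closed convex set $K\subseteq X_0\times\R_+^m$. A function $f$ is \emph{square-convex} if $f=\varphi\circ Q$, where $\varphi$ is proper, lower semicontinuous and convex on $X_0\times\R^m$, and $\dom\varphi\subseteq X_0\times\R_+^m$.
\end{defin}

Split $\{1,\dots,m\}$ into a set $I$ of \emph{free} blocks and a set $J$ of \emph{fixed} blocks. Given a non-empty closed convex set $C\subseteq X_0$ and vectors $\lambda^j\in X_j$ for $j\in J$, let
\begin{align}\label{def B}
B=\big\{x~\big|~x^0\in C,\ x^j=\lambda^j\text{ for }j\in J\big\},\qquad
\DD=\big\{x~\big|~x^j\ne0\text{ for }j\in I\big\}.
\end{align}
The set $\DD$ is open and has full measure. For $s,t\ge0$ let $\kappa(s,t)=s\log(s/t)-s+t$, with $\kappa(0,t)=t$, and $\kappa(s,0)=\infty$ if $s>0$. Then $\kappa\ge0$, with equality only when $s=t$. Our Lyapunov function is
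\begin{align}\label{def D}
D(b,x)=\frac12\sum_{j\in\{0\}\cup J}\|x^j-b^j\|^2+\frac14\sum_{j\in I}\kappa\big(\|b^j\|^2,\|x^j\|^2\big).
\end{align}
For fixed $b$, the map $D(b,\cdot):\R^d\to[0,\infty]$ is continuous, is finite on $\DD$, and has bounded sublevel sets.

We will quote two known results. In the first, $N_A$ denotes the limiting normal cone. It is proved in \cite{Pha16} for superregular sets, a class which contains the prox-regular ones \cite{LLM09}.

\begin{thm}[\cite{Pha16}]\label{thm phan}
Let $A$ be closed and prox-regular at $v\in A\cap B$, let $B$ be closed and convex, and assume that $N_A(v)\cap(-N_B(v))=\{0\}$. Then every Douglas-Rachford iteration which starts close enough to $v$ converges R-linearly to a point of $A\cap B$.
\end{thm}

Recall that $\beta:\R_+^2\to\R_+$ is of class $\kl$ if each $\beta(\cdot,t)$ is continuous, strictly increasing and zero at zero, and each $\beta(s,\cdot)$ is non-increasing with limit zero. Let $\DD$ be open, $T:\DD\rightrightarrows\DD$, and let $V:\DD\to\R_+$ be continuous. The inclusion $x_{n+1}\in Tx_n$ is \emph{robustly $\kl$-stable with respect to $V$} if there are $\beta\in\kl$ and a continuous $\sigma:\DD\to\R_+$, positive wherever $V$ is, with the following properties. The closed ball of radius $\sigma(x)$ about any $x\in\DD$ lies in $\DD$, and $V(x_n)\le\beta(V(x_0),n)$ for all $n$ whenever
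\[
\|x_n'-x_n\|\le\sigma(x_n),\qquad y_n\in Tx_n',\qquad\|x_{n+1}-y_n\|\le\sigma(y_n)\qquad(n\ge0).
\]
The second result is a special case of the converse Lyapunov theorem for compact attractors \cite{CTG08}, combined with \cite[Thm.~2.8]{KT05}.

\begin{thm}[\cite{CTG08,KT05}]\label{thm kt}
Let $T$ be upper semicontinuous with non-empty compact values, and let the sublevel sets of $V$ be compact subsets of $\DD$. If $V$ is non-increasing and tends to zero along every solution of $x_{n+1}\in Tx_n$, then this inclusion is robustly $\kl$-stable with respect to $V$.
\end{thm}

\subsection{Statement of the main results}

\begin{thm}\label{thm main}
Let $A$ be square-convex, let $B$ and $\DD$ be as in \eqref{def B}, and assume that $A\cap B\ne\emptyset$. Every iteration \eqref{dr} with $x_0\in\DD$ has the following properties.
\begin{enumerate}
\item For every $b\in A\cap B$, the sequence $D(b,x_n)$ is non-increasing. The sequence $c_n$ converges to a point $v\in A\cap B$. If $J=\emptyset$, then also $u_n\to v$ and $\sum_n\|x_{n+1}-x_n\|^2\le4D(b,x_0)$.
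\item If $0\in\inte(A-B)$, then $x_n\to v$.
\item If $0\in\inte(A-B)$ and some $b\in A\cap B$ has $b^j\ne0$ for all $j\ge1$, then $x_n\to v$ R-linearly.
\end{enumerate}
\end{thm}

\begin{cor}\label{cor robust}
In the setting of Theorem~\ref{thm main}, assume that $0\in\inte(A-B)$ and that $A\cap B$ is a compact subset of $\DD$. Then the Douglas-Rachford iteration is robustly $\kl$-stable on $\DD$ with respect to $V(x)=\min_{b\in A\cap B}D(b,x)$.
\end{cor}

\begin{remark}\label{rmk examples}
For $m=0$, the sets $A$ and $B$ are arbitrary closed convex sets. Here are some non-convex cases.

(a) For $S$ and $L_\lambda$, let the first coordinate $p$ be free, and let the others form one fixed block $z$. Up to a constant, \eqref{def D} becomes
\[
\frac12\|z-\lambda\mathbf e_2\|^2+\frac{p^2}4-\frac{1-\lambda^2}2\log|p|,
\]
which is simpler than the function in \cite{Ben15}. Part (1) covers $\lambda\in[0,1]$, and part (2) covers $\lambda\in[0,1)$. This example also shows that $x_0\in\DD$ cannot be omitted \cite{BS11}.

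(b) The set $A$ may be any intersection of quadrics $\sum_j\alpha_{ij}\|x^j\|^2=\beta_i$, with coefficients of either sign, and $B$ may prescribe any collection of blocks. This includes an ellipsoid or a hyperboloid together with an affine subspace parallel to some of its axes. It includes the completion of a matrix with given row and column norms. It also includes the recovery of a complex signal from some of its Fourier coefficients and convex constraints on its power spectrum.

(c) The set $A$ may be the product of parabolas $y_j=p_j^2$, $j=1,\dots,m$, and $B=\{y\in C\}$ with $C$ any closed convex set. Projecting onto $A$ amounts to solving $m$ scalar cubic equations. Bilinear constraints $y_j=p_j\tilde p_j$ are covered as well, after a rotation of each pair $(p_j,\tilde p_j)$ by $\pi/4$. \qede
\end{remark}

For minimisation problems, the projections are replaced by the proximal maps
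\[
\prox_f x=\operatorname*{argmin}_u\Big\{f(u)+\frac12\|u-x\|^2\Big\}.
\]

\begin{thm}\label{thm opt}
Let $f=\varphi\circ Q$ be square-convex, and let $g(x)=\psi(x^0)$ with $\psi$ proper, lower semicontinuous and convex. Assume that there are $(y,s)\in X_0\times\R^m$ and $\nu\in X_0$ with
\begin{align}\label{kkt}
\nu\in\partial\psi(y),\qquad(-\nu,0)\in\partial\varphi(y,s).
\end{align}
Let $\gamma>0$, and let $x_0^j\ne0$ for all $j\ge1$. Then the iteration
\[
u_n\in\prox_{\gamma f}x_n,\qquad c_n=\prox_{\gamma g}(2u_n-x_n),\qquad x_{n+1}=x_n+c_n-u_n
\]
is well defined, and $u_n$ and $c_n$ converge to the same global minimiser of $f+g$.
\end{thm}

The Karush-Kuhn-Tucker condition \eqref{kkt} holds if the minimum is attained and either $\varphi$ and $\psi$ are polyhedral, or $\ri\dom\varphi$ meets $\ri\dom\psi\times\R^m$. With the parabolas of Remark~\ref{rmk examples}(c), Theorem~\ref{thm opt} therefore applies to every solvable linear program in which the constraints $y_j\ge0$ are written as $y_j=p_j^2$. Such formulations have stationary points which are not optimal (see \cite{DW23}). No orbit covered by the theorem is trapped by them.

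The sphere and line problem has a second natural extension, in which each of $m$ circles has a free horizontal coordinate and the heights are coupled:
\begin{align}\label{circles}
A=\big\{(p,q)\in\R^m\times\R^m~\big|~p_j^2+q_j^2=1\text{ for all }j\big\},\qquad B=\R^m\times C.
\end{align}
This is equivalent to the convex problem of finding a point of $C\cap[-1,1]^m$. It falls outside Theorem~\ref{thm main}, because the coupled variables enter $A$ through their squares.

\begin{thm}\label{thm circles}
There is an absolute constant $a_*>0$ with the following property. Let $m\ge1$, and let $C\subseteq\R^m$ be closed and convex. Assume either that $0\in C$, or that $C\subseteq\R_+^m$ and $C\cap[0,a_*]^m\ne\emptyset$. Then the Douglas-Rachford iteration for \eqref{circles} converges R-linearly to a point of $A\cap B$, from every starting point with all $p_j\ne0$.
\end{thm}

The assumption $C\subseteq\R^m_+$ cannot be dropped from the second alternative, however small $a_*$ is.

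\begin{thm}\label{thm fail}
For every $\eps>0$ there are $m\ge1$, an affine subspace $C\subseteq\R^m$ which meets $(0,\eps)^m$, and a non-empty open set of starting points with all $p_j>0$, from which the Douglas-Rachford iteration for \eqref{circles} is asymptotic to a non-constant periodic sequence. Moreover,
\[
\liminf_{n\to\infty}\dist(u_n,B)>0,\qquad\liminf_{n\to\infty}\dist(c_n,A)>0.
\]
\end{thm}

\begin{remark}
By Theorem~\ref{thm fail}, it is not enough for global convergence that the problem becomes convex after the free coordinates are eliminated. The theorem also shows that $B$ in Theorem~\ref{thm main} cannot be an arbitrary affine subspace. In particular, no convergence is claimed here for phase retrieval with a support constraint. We do not know the best value of $a_*$. \qede
\end{remark}

\section{Proof of Theorem~\ref{thm main} and Theorem~\ref{thm opt}}\label{sec proofs}

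Throughout this section $f=\varphi\circ Q$ is square-convex, $\psi$ is proper, lower semicontinuous and convex on $X_0$, and
\[
g(x)=\begin{cases}\psi(x^0)&\text{if }x^j=\lambda^j\text{ for all }j\in J,\\ \infty&\text{otherwise.}\end{cases}
\]
A step of the iteration is
\begin{align}\label{step}
u\in\prox_fx,\qquad c=\prox_g(2u-x),\qquad x_+=x+c-u.
\end{align}
For indicator functions this is \eqref{dr}. If $j\in J$ then $c^j=\lambda^j$. If $j\in I$ then $c^j=2u^j-x^j$ and $x_+^j=u^j$. Expanding the squares shows that for every $b$,
\begin{align}\label{identity}
\frac12\|x_+-b\|^2-\frac12\|x-b\|^2=-\frac12\|c-u\|^2+\langle x-u,b-u\rangle+\langle2u-x-c,b-c\rangle,
\end{align}
and the same identity holds in each block separately.

The first proposition replaces the variational inequality for a convex projection.

\begin{prop}\label{prop vi}
Let $u\in\prox_fx$. For $j\ge1$, put $r_j=\|x^j\|/\|u^j\|$ if $u^j\ne0$, and $r_j=0$ otherwise.
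\begin{enumerate}
\item For each $j\ge1$, either $x^j=r_ju^j$, or $b^j=0$ for all $b\in\dom f$.
\item For every $b\in\dom f$,
\begin{align}\label{vi}
\langle x^0-u^0,b^0-u^0\rangle+\frac12\sum_{j=1}^m(r_j-1)\big(\|b^j\|^2-\|u^j\|^2\big)\le f(b)-f(u).
\end{align}
\item If also $\tilde u\in\prox_f\tilde x$, then $\langle x-\tilde x,u-\tilde u\rangle\ge\|u^0-\tilde u^0\|^2$.
\end{enumerate}
\end{prop}

\begin{proof}
The function $f$ does not depend on the directions of the blocks $j\ge1$. Minimising over these directions first, we see that $u^j\in\R_+x^j$ whenever $x^j\neq0$, and that $Qu$ minimises
\[
\varphi(y,s)+\frac12\|y-x^0\|^2+\sum_{j=1}^m\Big(\frac{s_j}2-\|x^j\|\sqrt{s_j}\Big).
\]
Fix $b\in\dom f$ and evaluate this expression at $(1-t)Qu+tQb$, as $t\downarrow0$. The first term is at most $f(u)+t(f(b)-f(u))$. The second has derivative $\langle u^0-x^0,b^0-u^0\rangle$ at $t=0$. If $u^j\ne0$, the $j$-th summand has derivative $\frac12(1-r_j)(\|b^j\|^2-\|u^j\|^2)$. If $u^j=0$, it equals
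\[
\frac t2\|b^j\|^2-\sqrt t\,\|x^j\|\,\|b^j\|.
\]
Minimality forces $\|x^j\|\,\|b^j\|=0$ in this case, which proves (1). The derivative is then given by the same formula, with $r_j=0$, and minimality gives \eqref{vi}.

In both alternatives of (1), for $b\in\dom f$ we have
\begin{align}\label{convert}
\frac12(r_j-1)\big(\|b^j\|^2-\|u^j\|^2\big)=\langle x^j-u^j,b^j-u^j\rangle+\frac12(r_j-1)\|b^j-u^j\|^2.
\end{align}
Since $r_j\ge0$, \eqref{vi} implies
\[
\langle x-u,\tilde u-u\rangle-\frac12\sum_{j=1}^m\|\tilde u^j-u^j\|^2\le f(\tilde u)-f(u).
\]
Adding the same inequality with $(x,u)$ and $(\tilde x,\tilde u)$ interchanged gives (3).
\end{proof}

The next proposition is the main estimate. The weights $\frac12$ and $\frac14$ in \eqref{def D} are chosen so that each of the three kinds of block produces exactly its own term of \eqref{vi}.

\begin{prop}\label{prop fejer}
Let $b\in\dom f\cap\dom g$ and $D(b,x)<\infty$. Then every step \eqref{step} satisfies
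\begin{multline}\label{fejer}
D(b,x_+)-D(b,x)\le f(b)-f(u)+g(b)-g(c)\\
-\frac12\|c^0-u^0\|^2-\frac14\sum_{j\in I}\|c^j-u^j\|^2-\frac12\sum_{j\in J}r_j\|c^j-u^j\|^2.
\end{multline}
\end{prop}

\begin{proof}
Let $\Delta_j$ be the contribution of block $j$ to the left-hand side, and for $j\ge1$ let
\[
\tau_j=\frac12(r_j-1)\big(\|b^j\|^2-\|u^j\|^2\big).
\]
Since $2u^0-x^0-c^0\in\partial\psi(c^0)$, identity \eqref{identity} gives
\[
\Delta_0\le\langle x^0-u^0,b^0-u^0\rangle+g(b)-g(c)-\frac12\|c^0-u^0\|^2.
\]
If $j\in J$, then $c^j=b^j$, and so
\[
\Delta_j\stackrel{\eqref{identity}}{=}\langle x^j-u^j,b^j-u^j\rangle-\frac12\|b^j-u^j\|^2\stackrel{\eqref{convert}}{=}\tau_j-\frac{r_j}2\|c^j-u^j\|^2.
\]
If $j\in I$, then $x_+^j=u^j$ and $\|c^j-u^j\|=\|x^j-u^j\|$. Suppose first that $x^j$ and $u^j$ are both non-zero. Then $x^j=r_ju^j$ with $r_j>0$, and from $\log r_j\le r_j-1$ we get
\[
\Delta_j=\frac{1-r_j^2}4\|u^j\|^2+\frac{\|b^j\|^2}2\log r_j\le\tau_j-\frac{(r_j-1)^2}4\|u^j\|^2=\tau_j-\frac14\|c^j-u^j\|^2.
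\]
If $x^j=0$, then $b^j=0$ because $D(b,x)<\infty$. Hence $\Delta_j=\frac14\|u^j\|^2$ and $\tau_j=\frac12\|u^j\|^2$. If $u^j=0\ne x^j$, then $b^j=0$ by Proposition~\ref{prop vi}(1). Hence $\Delta_j=-\frac14\|x^j\|^2$ and $\tau_j=0$. In both cases $\Delta_j=\tau_j-\frac14\|c^j-u^j\|^2$. Summing over all blocks and applying \eqref{vi} proves \eqref{fejer}.
\end{proof}

The last sum in \eqref{fejer} gives no control of a fixed block when $x^j$ is near zero. We get around this by passing to limits of entire orbits.

\begin{prop}\label{prop conv}
Assume that the set $\Sigma$ of common minimisers of $f$ and $g$ is non-empty. Let $(x_n,u_n,c_n)$ be generated by \eqref{step} from $x_0\in\DD$. For every $b\in\Sigma$, the sequence $D(b,x_n)$ is non-increasing. The sequence $c_n$ converges to a point $v\in\Sigma$ such that
\begin{align}\label{support}
b\in\Sigma,\quad j\in I,\quad v^j=0\quad\Longrightarrow\quad b^j=0.
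\end{align}
Moreover, $(x_n)$ has a cluster point $\xi$ with
\begin{align}\label{fixed}
v\in\prox_f\xi,\qquad v=\prox_g(2v-\xi).
\end{align}
\end{prop}

\begin{proof}
We may assume that $\min f=\min g=0$. As $f$ is lower semicontinuous and bounded below, $\prox_f$ has non-empty values and a closed graph. Let $b\in\Sigma$. By \eqref{fejer}, $D(b,x_n)$ decreases to a finite limit $L(b)$. Thus $(x_n)$ is bounded. So are $(u_n)$ and $(c_n)$, because $\|u_n-x_n\|\le\|b-x_n\|$. Summing \eqref{fejer} over $n$ gives
\begin{align}\label{limits}
f(u_n)\to0,\quad g(c_n)\to0,\quad c_n^j-u_n^j\to0\ \ (j\notin J),\quad\|x_n^j\|\,\|u_n^j-\lambda^j\|^2\to0\ \ (j\in J).
\end{align}
For the last limit, note that by Proposition~\ref{prop vi}(1) either $\|x_n^j\|=r_j\|u_n^j\|$, or $u_n^j=\lambda^j=0$.

We also record that
\begin{align}\label{ray}
x_n^j\in\R_+x_0^j\qquad(j\in I,\ n\ge0).
\end{align}
Indeed, if block $j$ vanishes on all of $\dom f$, then $x_n^j=0$ for $n\ge1$. Otherwise $x_n^j=r_jx_{n+1}^j$ at every step, and $r_j>0$ by induction.

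\emph{Step 1: cluster points are solutions.} Let $c_{n_l}\to v$. By a diagonal argument we may assume that for every $k\in\Z$ the triple $(x_{n_l+k},u_{n_l+k},c_{n_l+k})$ has a limit $(\bar x_k,\bar u_k,\bar c_k)$. These limits satisfy \eqref{step}, and $\bar c_0=v$. By \eqref{limits}, $f(\bar u_k)=g(\bar c_k)=0$. For $j\notin J$ we have $\bar c_k^j=\bar u_k^j$, so $\bar x_k^j$ does not depend on $k$. For $j\in I$ it follows that $\bar c^j_k=\bar u_k^j=\bar x_{k+1}^j$ does not depend on $k$ either.

Now let $j\in J$. If $\bar x_k^j\ne0$, then $\bar u_k^j=\lambda^j$ by \eqref{limits}, and so $\bar x_{k+1}^j=\bar x_k^j$. A non-zero value is therefore kept for ever, and the sequence $(\bar x_k^j)_{k\in\Z}$ changes at most once. Hence there is $k<0$ with $\bar x_{k+1}=\bar x_k$. For this $k$ we have $\bar u_k=\bar c_k\in\Sigma$.

We claim that $\bar c_k=v$. For each $j\in J$, either $\bar u_0^j=\lambda^j=\bar u_k^j$, or else $\bar x_0^j=0$. In the latter case $\bar x_k^j=0$ too, since $k<0$. For $j\notin J$ we have $\bar x_0^j=\bar x_k^j$. Thus $\langle\bar x_0-\bar x_k,\bar u_0-\bar u_k\rangle=0$, and Proposition~\ref{prop vi}(3) gives $\bar u_0^0=\bar u_k^0$, that is, $\bar c_0^0=\bar c_k^0$. The other blocks of $\bar c_0$ and $\bar c_k$ are already known to agree. So $v\in\Sigma$, and \eqref{fixed} holds with $\xi=\bar x_k$.

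\emph{Step 2: there is only one cluster point.} Let $v$ and $\xi$ be as in Step 1, so that $\xi^j=v^j$ for $j\in I$. For $b\in\Sigma$, continuity gives $D(b,\xi)=L(b)<\infty$, which proves \eqref{support}. Apply \eqref{vi} with $(x,u)=(\xi,v)$. The terms with $j\in J$ vanish because $b^j=v^j$. Those with $j\in I$ vanish because either $r_j=1$ or $v^j=b^j=0$. Hence $\langle\xi^0-v^0,b^0-v^0\rangle\le0$, and
\[
L(b)-L(v)=D(b,\xi)-D(v,\xi)=D(b,v)-\langle\xi^0-v^0,b^0-v^0\rangle\ge D(b,v).
\]
If $\tilde v$ is another cluster point of $(c_n)$, we obtain $L(\tilde v)-L(v)\ge D(\tilde v,v)\ge0$, and also the same inequality with $v$ and $\tilde v$ interchanged. Thus $D(\tilde v,v)=0$. This means that $\tilde v^j=v^j$ for $j\notin I$, and $\|\tilde v^j\|=\|v^j\|$ for $j\in I$. By \eqref{ray}, the free blocks $v^j$ and $\tilde v^j$ lie on the same ray. Therefore $\tilde v=v$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm main}]
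Let $f$ and $g$ be the indicator functions of $A=Q^{-1}(K)$ and $B$, so that $\Sigma=A\cap B$. Part (1) follows from Proposition~\ref{prop conv} and, when $J=\emptyset$, from summing \eqref{fejer}.

Assume that $0\in\inte(A-B)$. We show that every $\xi$ satisfying \eqref{fixed} equals $v$. The second relation in \eqref{fixed} gives $\xi^j=v^j$ for $j\in I$. With $w=\xi^0-v^0$, it also gives
\begin{align}\label{normal}
\langle w,y-v^0\rangle\ge0\qquad(y\in C).
\end{align}
Let $r_j$ be the numbers associated with $(\xi,v)$. No block $j\in J$ vanishes on all of $A$, since $A-B$ has non-empty interior. Hence $\xi^j=r_j\lambda^j$ for $j\in J$. Every sufficiently small translate of $B$ meets $A$. So for small $t>0$ there are $a_\pm\in A$ with
\[
a_\pm^0\in C\pm tw,\qquad a_\pm^j=\sqrt{1\pm t(r_j-1)}\,\lambda^j\quad(j\in J).
\]
The point $\frac12(Qa_++Qa_-)$ lies in $K$. Its first block lies in $C$, and its $j$-th entry is $\|\lambda^j\|^2$ for $j\in J$. It therefore equals $Qb$ for some $b\in A\cap B$. By \eqref{support}, if $j\in I$ and $v^j=0$, then $b^j=0$, and hence $a_+^j=0$. Now apply \eqref{vi} to $(\xi,v)$ and the point $a_+$. The free blocks contribute nothing, and so
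\[
0\ge\langle w,a_+^0-v^0\rangle+\frac t2\sum_{j\in J}(r_j-1)^2\|\lambda^j\|^2\stackrel{\eqref{normal}}{\ge}t\|w\|^2+\frac t2\sum_{j\in J}\|\xi^j-v^j\|^2.
\]
Thus $\xi=v$.

In particular, $v$ is a cluster point of $(x_n)$. The non-increasing sequence $D(v,x_n)$ then tends to zero, and together with \eqref{ray} this gives $x_n\to v$. This proves (2).

Under the assumption of (3), $v^j\ne0$ for all $j\ge1$, by \eqref{support}. So the derivative of $Q$ at $v$ is onto, and $A=Q^{-1}(K)$ is strongly amenable, hence prox-regular, at $v$ \cite[Ch.~13]{RW98}. Let $\eta\in N_A(v)\cap(-N_B(v))$. By prox-regularity $\eta$ is a proximal normal, so $\xi=v+t\eta$ satisfies \eqref{fixed} for small $t>0$. By what we have just shown, $\eta=0$. Since $x_n\to v$, Theorem~\ref{thm phan} applies to a tail of the sequence and proves (3).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor robust}]
Since $A\cap B$ is a compact subset of $\DD$, the function $V$ is continuous and its sublevel sets are compact subsets of $\DD$. Also, for $b\in A\cap B$, the function $D(b,\cdot)$ is finite exactly on $\DD$, so $T_{A,B}$ maps $\DD$ into itself. The operator $T_{A,B}$ is locally bounded and has a closed graph. By Theorem~\ref{thm main}, $V$ decreases to zero along every orbit. Theorem~\ref{thm kt} now applies.
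\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm opt}]
Multiplying $\varphi$, $\psi$ and $\nu$ by $\gamma$, we may take $\gamma=1$. Regard $\nu$ as a vector of $\R^d$, and put $\tilde f=f+\langle\nu,\cdot\rangle$ and $\tilde g=g-\langle\nu,\cdot\rangle$. These functions are of the form considered in this section, with $J=\emptyset$. By \eqref{kkt}, any $b$ with $Qb=(y,s)$ minimises both of them. Moreover,
\[
\prox_{\tilde f}(x+\nu)=\prox_fx,\qquad\prox_{\tilde g}\big(2u-(x+\nu)\big)=\prox_g(2u-x).
\]
So the iteration is well defined, and $(x_n+\nu,u_n,c_n)$ is an orbit of \eqref{step} for $\tilde f$ and $\tilde g$. By Proposition~\ref{prop conv} and \eqref{limits}, $c_n$ and $u_n$ converge to the same common minimiser of $\tilde f$ and $\tilde g$. This point minimises $\tilde f+\tilde g=f+g$.
\end{proof}

\section{Proof of Theorem~\ref{thm circles} and Theorem~\ref{thm fail}}\label{sec circles}

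Let $A$ and $B$ be as in \eqref{circles}. By symmetry we may assume that all $p_j>0$. Put $r_j=(p_j^2+q_j^2)^{1/2}$ and $y_j=q_j/r_j$. One step of the iteration maps $(p,q)$ to $(p',q')$, where
\begin{align}\label{circle step}
p_j'=\frac{p_j}{r_j},\qquad q'=q-y+P_C(2y-q),
\end{align}
and $P_A(p,q)=(p',y)$.

We begin with an estimate for a single circle. Let $\Gamma=\{(p,q)\in\R_+^2~|~p^2+q^2=1\}$. Fix a smooth, compactly supported function $\chi:\R^2\to\R$ which equals
\[
\log(1+q)-\frac q2+\frac{p^2}{2(1+q)}
\]
in a neighbourhood of $\Gamma$. Differentiation shows that
\begin{align}\label{chi}
p\,\partial_p\chi=1-q,\qquad\partial_q\chi=0\qquad\text{on }\Gamma.
\end{align}

\begin{prop}\label{prop chi}
There is an absolute constant $M\ge1$ with the following property. Let $z=(p,q)\in\R^2$ with $p>0$, let $r=\|z\|$ and $(p',y)=z/r$, and let $z'=(p',q')$ with $q'\ge q-y$. Put $E=\frac12\|z'-z\|^2+r-1-\log r$. Then
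\[
(r-1)y-\log r-\chi(z')+\chi(z)\le ME.
\]
\end{prop}

\begin{proof}
Write $u=(p',y)$ and $\delta=\|z'-z\|$. All implied constants below are absolute. The quantity $4(r-1-\log r)$ is at least $(r-1)^2$ for $r\le2$, and at least $r-1$ for $r\ge2$. Hence
\begin{align}\label{small terms}
\delta^2+\delta\min\{|r-1|,1\}+|r-1|\min\{\delta,1\}=O(E).
\end{align}
The gradient of $\chi$ is bounded and Lipschitz, and $\|z-u\|=|r-1|$. So by \eqref{small terms},
\[
\chi(z')-\chi(z)=\langle\nabla\chi(u),z'-z\rangle+O(E).
\]
Let $\alpha=p'\,\partial_p\chi(u)-(1-y)$ and $\beta=\partial_q\chi(u)$. By \eqref{chi}, both vanish if $y\ge0$. They are smooth functions of the angle of $u$, so they are $O(|y|)$ if $y<0$. In that case $|y|\le q'-q\le\delta$. Thus in all cases $|\alpha|+|\beta|=O(\min\{\delta,1\})$. Since $p'-p=(1-r)p'$,
\[
\langle\nabla\chi(u),z'-z\rangle=(1-r)(1-y+\alpha)+\beta(q'-q)\stackrel{\eqref{small terms}}{=}(1-r)(1-y)+O(E).
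\]
The expression to be estimated therefore equals $r-1-\log r+O(E)=O(E)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm circles}]
Let $a_*=1/(2M)$. Take $a=0$ in the first case, and $a\in C\cap[0,a_*]^m$ in the second. Define
\[
W(p,q)=\sum_{j=1}^m\Big(\frac12p_j^2+\frac12(q_j-a_j)^2-(1-a_j)\log p_j-a_j\chi(p_j,q_j)\Big).
\]
Its sublevel sets are compact subsets of $(0,\infty)^m\times\R^m$. Apply \eqref{identity} with $b=(0,a)\in B$. The last inner product there is non-positive, and the first equals $-\sum_j(r_j-1)(1-a_jy_j)$. Let $E_j$ be the quantity $E$ for the $j$-th circle. Then
\[
W(p',q')-W(p,q)\le\sum_{j=1}^m\Big(-E_j+a_j\big[(r_j-1)y_j-\log r_j-\chi(p_j',q_j')+\chi(p_j,q_j)\big]\Big).
\]
If $a\ne0$, then $C\subseteq\R_+^m$, so $q_j'\ge q_j-y_j$ by \eqref{circle step}, and Proposition~\ref{prop chi} applies. In both cases the right-hand side is at most $-\frac12\sum_jE_j$.

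Consequently the orbit stays in a sublevel set of $W$, and $E_j\to0$ along it. This gives $x_n-u_n\to0$ and $c_n-u_n\to0$. So the orbit has a cluster point $v\in A\cap B$ with all $p_j>0$. A normal to $A$ at $v$ is radial in each circle, while a normal to $B$ has zero $p$-components. Hence $N_A(v)\cap(-N_B(v))=\{0\}$. Since $A$ is a smooth manifold, Theorem~\ref{thm phan} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm fail}]
We construct an orbit in the subspace $p=0$ which moves by cyclic shifts of the coordinates, and along which the $p$-directions are contracted.

\emph{Step 1: the subspace.} Choose a rational $\theta\in(\frac12,1)$ with $a=2\theta-1<\eps$. Then choose $\eta\in(0,\frac1{20})$ so small that
\begin{align}\label{positive}
\theta\log(1+\eta)+(1-\theta)\log(1-\eta)>0.
\end{align}
This is possible because the derivative of the left-hand side at $\eta=0$ is $a>0$. Let $m$ be a large integer such that $\ell=\theta m$ is an integer. Identify $\R^m$ with the $m$-periodic functions on $\Z$, and let $(Uz)(j)=z(j+1)$. Put $\hat z(\omega)=\sum_{j=0}^{m-1}z(j)e^{-\ii\omega j}$ for $\omega\in\frac{2\pi}m\Z$, taken modulo $2\pi$. Let $\Pi$ be the orthogonal projection onto the real functions whose Fourier transform is supported in $0<|\omega|<\frac\pi3$, and define
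\[
C=a\mathbf 1+\Pi\R^m,\qquad\mathbf 1=(1,\dots,1).
\]
The second equation in \eqref{circle step} becomes
\begin{align}\label{affine step}
q'=(\Id-\Pi)q+(2\Pi-\Id)y+a\mathbf 1.
\end{align}

\emph{Step 2: the orbit.} Let $w(j)=1$ for $0\le j<\ell$, and $w(j)=-1$ for $\ell\le j<m$. Its mean is $a$, and $(1-e^{-\ii\omega})\hat w(\omega)=2(1-e^{-\ii\omega\ell})$. Define the real functions
\[
k_m(j)=\frac1m\sum_{\pi/3\le\omega\le5\pi/3}H(\omega)e^{\ii\omega j},\qquad\text{where}\quad H(\omega)=\frac{2-e^{-\ii\omega}}{1-\cos\omega},
\]
and
\begin{align}\label{def h}
h(j)=w(j-1)+k_m(j)-k_m(j-\ell)+\eta.
\end{align}
For $0<|\omega|<\frac\pi3$ we have $\hat h=e^{-\ii\omega}\hat w$. For $\frac\pi3\le\omega\le\frac{5\pi}3$,
\[
\hat h=e^{-\ii\omega}\hat w+(1-e^{-\ii\omega\ell})H=\Big(e^{-\ii\omega}+\frac{2-e^{-\ii\omega}}{1-e^{\ii\omega}}\Big)\hat w=\frac{\hat w}{1-e^{\ii\omega}}.
\]
Together with $\hat w(0)=am$, these relations say, one frequency at a time, that
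\begin{align}\label{wave}
Uh=(\Id-\Pi)h+(2\Pi-\Id)w+a\mathbf 1.
\end{align}

\emph{Step 3: signs and growth.} We claim that for large $m$,
\begin{align}\label{claims}
w(j)h(j)>\frac1{10}\quad\text{for all }j,\qquad\qquad\prod_{j=0}^{m-1}|h(j)|>1.
\end{align}
Sums of $e^{\ii\omega j}$ over consecutive frequencies are bounded by $1/|\sin(\pi j/m)|$. Summation by parts therefore gives an absolute constant $M_1$ with
\begin{align}\label{decay}
|k_m(j)|\le\frac{M_1}{|j|}\qquad(1\le|j|\le m/2).
\end{align}
For fixed $j$, the Riemann sums $k_m(j)$ converge to
\[
k(j)=\frac1{2\pi}\int_{\pi/3}^{5\pi/3}H(\omega)e^{\ii\omega j}\,d\omega.
\]
By \eqref{decay}, it follows that $\max_{|j|\le m/2}|k_m(j)-k(j)|\to0$. The integrals of $(1-\cos\omega)^{-1}$ and $(1-\cos\omega)^{-2}$ over $[\frac\pi3,\frac{5\pi}3]$ both equal $2\sqrt3$. Using this, and Parseval's identity with $|H|^2=4(1-\cos\omega)^{-1}+(1-\cos\omega)^{-2}$, we find
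\[
k(-1)=0,\qquad k(0)=\frac23+\frac{\sqrt3}\pi,\qquad k(1)=k(0)-2,\qquad\sum_{j\in\Z}k(j)^2=\frac{5\sqrt3}\pi.
\]
Thus $1.217<k(0)<1.219$ and $\sum_{j\ne0,1}k(j)^2<0.67$. In particular, $|k(j)|<0.82$ for all $j\ne0$.

For each $j$, at least one of $j$ and $j-\ell$ is at distance at least $(1-\theta)m/2$ from $m\Z$. By \eqref{decay}, the corresponding term of \eqref{def h} is $o(1)$ as $m\to\infty$, uniformly in $j$. At $j=0$ and $j=\ell$ we get $w(j)h(j)\ge k(0)-1-\eta-o(1)$. At the other residues $w(j-1)=w(j)$, and so $w(j)h(j)\ge1-0.82-\eta-o(1)$. This proves the first claim in \eqref{claims}. By \eqref{decay}, the mean of $|h-w-\eta|$ is $O(m^{-1}\log m)$. The logarithm is Lipschitz on $[\frac1{10},\infty)$, so the mean of $\log|h|$ tends to the left-hand side of \eqref{positive}. This proves the second claim.

Also, as $m\to\infty$,
\[
k_m(0)-k_m(-\ell)\to k(0)\ne0,\qquad w(-1)+h(0)-h(-1)\to k(0)-1\in(0,1).
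\]
For large $m$, the first limit shows that $\hat w$ does not vanish identically on $[\frac\pi3,\frac{5\pi}3]$. Together with the second, this gives
\begin{align}\label{not solutions}
w\notin C,\qquad(0,\,w+Uh-h)\notin A.
\end{align}
Fix an $m$ for which \eqref{claims} and \eqref{not solutions} hold.

\emph{Step 4: an open set of starting points.} Choose $\delta\in(0,\frac1{20})$ and $\rho\in(0,1)$ with $\prod_{j=0}^{m-1}(|h(j)|-\delta)=\rho^{-m}$. From now on subscripts denote time. Let $x_n=(p_n,q_n)$ be an orbit, write $u_n=(p_{n+1},y_n)$, and put $d_n=q_n-U^nh$.

Suppose that $\|d_l\|\le\delta$ for $l\le n$. Then at each of these times $q_l(j)$ has the sign of $w(j+l)$, and the radius of the $j$-th pair is at least $|h(j+l)|-\delta$. By \eqref{circle step},
\[
\|p_l\|\le M_2\rho^l\|p_0\|\qquad(l\le n+1),
\]
where $M_2$ depends only on $h$ and $\delta$. Moreover, $|y_l(j)-w(j+l)|=1-|y_l(j)|\le p_{l+1}(j)^2$. Apply $U^l$ to \eqref{wave} and subtract it from \eqref{affine step}. Since $U$ commutes with $\Pi$, and $2\Pi-\Id$ is an isometry,
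\begin{align}\label{error}
d_{l+1}=(\Id-\Pi)d_l+e_l,\qquad\|e_l\|\le\|p_{l+1}\|^2\qquad(l\le n).
\end{align}
Hence $\|d_{n+1}\|\le\|d_0\|+M_2^2\|p_0\|^2/(1-\rho^2)$.

Consider the non-empty open set of starting points for which the last expression is less than $\delta$ and all coordinates of $p_0$ are positive. By induction, $\|d_n\|\le\delta$ for all $n$. Thus $p_n\to0$ and $y_n-U^nw\to0$. The errors in \eqref{error} are summable, so $d_n$ has a limit $d_\infty$. Therefore $x_n$ is asymptotic to the non-constant periodic sequence $(0,U^nh+d_\infty)$. Finally,
\[
u_n-(0,U^nw)\to0,\qquad c_n-\big(0,U^n(w+Uh-h)\big)\to0.
\]
Both $A$ and $B$ are invariant under cyclic shifts, so \eqref{not solutions} gives the remaining assertions.
\end{proof}

\end{document}
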